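# How Much of the Shared Component Can Hide in the Private Codes? A Sharp Stability Law for Latent Correlation Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent correlation maximization with invertible encoders is known to extract the component shared by two nonlinear views. The reason that no shared information is lost is a dimension count: the private code has no room for it. This work asks whether the count survives when the learning criterion is solved only approximately, and determines the answer up to constants.

Let $D$ be the shared dimension and $k$ the smaller private dimension. For Gaussian latents, bi-Lipschitz mixing, and Lipschitz encoders and decoders, the worst-case shared variance missing from the shared code at loss $\epsilon$ is of order $\min\{D,\ k/\log(k/\epsilon)\}$. This law holds until $\epsilon$ is exponentially small in $k$. It is attained by exactly invertible, well-conditioned encoders, and also by approximately invertible encoders with perfect correlation and exact shared-private independence. The lower bound rests on a geometric theorem: for any distribution on a high-dimensional ball, some nearly isometric diffeomorphism of the whole space sends all but exponentially little mass into an exponentially thin slab. Finally, imposing independence across the views is shown to restore a linear, dimension-free guarantee.

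## 1 Introduction

Many multiview methods split each view into a shared code and a private code. The shared code is used for downstream tasks, so it should contain *only* the shared information, and *all* of it.

Lyu, Fu, Wang and Lu (2022) studied both properties under a nonlinear mixture model. Their criterion maximizes the correlation of whitened shared codes, requires invertible encoders, and makes each private code independent of the corresponding shared code. The "only" property follows from matching the views, and their finite-sample theorem quantifies it. The "all" property follows from invertibility. It was treated only at an exact optimum of the population problem.

Training does not reach an exact optimum, and invertibility is usually replaced by a reconstruction loss. This raises a question: *how much of the shared component can travel through the private codes of a nearly optimal solution?* Space-filling curves make the question uninteresting for arbitrary maps. One might expect Lipschitz bounds, the correct latent dimensions, and the independence constraint to settle it favorably. We show that they give only logarithmic protection. The contributions are as follows.

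**(i) A Stability Guarantee.** At loss $\epsilon$, the missing shared variance is $O(k/\log(1+k/\epsilon))$. The constant does not depend on any dimension, and no higher derivatives are used.

**(ii) Matching Constructions.** A block of $a$ shared coordinates can be removed from the shared codes at loss $ae^{-\Omega(k/a)}$. Hence (i) is sharp. Certifying that not even one coordinate is lost requires a loss of $e^{-\Theta(k)}$.

**(iii) A Flattening Theorem.** In high dimension, a diffeomorphism that changes no distance by more than one percent can collapse a coordinate of any bounded distribution to exponential accuracy.

**(iv) A Remedy.** If one private code is instead made independent of the *other* view's codes, the missing variance is $O(\epsilon)$.

**Notation.** Notation, standard tools and all proofs are in the supplementary materials.

## 2 Background: Invertibility in Latent Correlation Maximization

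The model of Lyu et al. (2022) is
$$x^{(q)}=g^{(q)}(z,c^{(q)})\in\mathbb R^{M_q},\qquad q=1,2, \tag{1}$$
where $z\in\mathbb R^D$ and $c^{(q)}\in\mathbb R^{D_q}$ are mutually independent and each $g^{(q)}$ is invertible. An encoder outputs $f^{(q)}(x^{(q)})=(\hat z^{(q)},\hat c^{(q)})\in\mathbb R^D\times\mathbb R^{D_q}$.

• **The Criterion.** As in deep CCA (Andrew et al., 2013), one maximizes $\mathbb E\langle\hat z^{(1)},\hat z^{(2)}\rangle$ over *whitened* shared codes, i.e., codes with zero mean and identity covariance. The additional constraints are that $f^{(q)}$ is invertible and that $\hat z^{(q)}$ is independent of $\hat c^{(q)}$.

• **The Dimension Count.** At an optimum the two shared codes coincide, so they depend on $z$ alone. The Jacobian of $f^{(q)}\circ g^{(q)}$ is then block triangular. If it is nonsingular, so is $\partial\hat z^{(q)}/\partial z$.

• **The Implementation.** Lyu et al. promote invertibility with a decoder $r^{(q)}$ and mention flows as an alternative. They promote independence with a regularizer $\mathcal R$, the sum over views of the maximal correlation between $\hat z^{(q)}$ and $\hat c^{(q)}$. Their finite-sample theorem bounds $\mathbb E\|\partial\hat z^{(q)}/\partial c^{(q)}\|_F^2$.

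## 3 Understanding Nearly Optimal Solutions

### 3.1 A Well-Conditioned Multiview Model

**Assumption 1 (Conditioning).** In (1), the vectors $z,c^{(1)},c^{(2)}$ are independent standard Gaussians. Each $g^{(q)}$ and its inverse are $K$-Lipschitz. The encoders $f^{(q)}$ and decoders $r^{(q)}$ are $L$-Lipschitz. Here $K,L\ge1$.

All latent dimensions are known, and we write $k=\min\{D_1,D_2\}\ge 1$.

**Learning Goal.** We want to control the *missing variance*
$$\mathsf M_q=\mathbb E\big|z-\mathbb E[z\mid\hat z^{(q)}]\big|^2\in[0,D].$$
It vanishes when $\hat z^{(q)}$ is an invertible function of $z$. It is at least $a$ when $\hat z^{(q)}$ is independent of a block of $a$ coordinates of $z$.

### 3.2 A Relaxed Criterion

We measure matching, reconstruction and dependence by
$$\mathcal L=\mathbb E|\hat z^{(1)}-\hat z^{(2)}|^2,\qquad \mathcal V=\sum_{q}\mathbb E\big|x^{(q)}-r^{(q)}(f^{(q)}(x^{(q)}))\big|^2,$$
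$$\mathcal W=\sum_q W_2^2\big(P_{\hat z^{(q)},\hat c^{(q)}},\,P_{\hat z^{(q)}}\otimes P_{\hat c^{(q)}}\big).$$
An *$\epsilon$-solution* is a choice of encoders and decoders with $\mathcal L+\mathcal V+\mathcal W\le\epsilon$.

For whitened codes, $\mathcal L/2$ is the gap between the latent correlation and its maximum $D$. The Wasserstein term is zero whenever $\mathcal R=0$. By the transport inequality of Talagrand (1996), it is also at most $2K^2L^2\sum_qI(\hat z^{(q)};\hat c^{(q)})$, so mutual information penalties are covered.

### 3.3 Theoretical Results

The first theorem gives the guarantee. It does not need whitening.

**Theorem 1 (Stability of Shared Component Extraction).** Under Assumption 1, consider any $\epsilon$-solution with $0<\epsilon\le k$. There is a $KL$-Lipschitz map $\psi:\mathbb R^D\to\mathbb R^D$ such that, for $q=1,2$,
$$\mathsf M_q\le\mathbb E|z-\psi(\hat z^{(q)})|^2\le\min\Big\{\frac{Ck}{\log(1+k/\epsilon)},\ e^{Ck}\epsilon^{1/3}\Big\},$$
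where $C$ depends only on $K$ and $L$.

The logarithm is unavoidable under either way of enforcing invertibility.

**Theorem 2 (Hiding Shared Coordinates).** There is an absolute constant $b_0>0$ with the following property. Take any model as in Assumption 1, any $L\ge4K$, and any integer $1\le a\le\min\{D/2,\,b_0k\}$. Put $\epsilon_a=ae^{-b_0k/a}$. There are solutions of both of the following kinds, with exactly whitened shared codes.

(a) *Exact matching and independence.* We have $\mathcal L=\mathcal W=\mathcal R=0$ and $\mathcal V\le K^2\epsilon_a$. The shared codes are functions of $z_{a+1},\dots,z_D$ alone, so $\mathsf M_q\ge a$.

(b) *Exact invertibility.* Each $f^{(q)}\circ g^{(q)}$ is a smooth $4$-bi-Lipschitz diffeomorphism of $\mathbb R^{D+D_q}$. We have $\mathcal V=0$ and $\mathcal L+\mathcal W\le\epsilon_a$. Moreover, $I(z_{1:a};\hat z^{(q)})\le\epsilon_a$ and $\mathsf M_q\ge a/3$.

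In case (a), the Jacobian metric of Lyu et al. is exactly zero. In case (b), the loss of information holds against every readout, Lipschitz or not. Both cases occur even when $g^{(q)}$ is the identity.

**Corollary 1 (The Sharp Law).** Let $D\ge2$, $L\ge4K$ and $ke^{-b_0k}\le\epsilon\le k/e$. Then
$$\sup_{\text{whitened }\epsilon\text{-solutions}}\mathsf M_q\ \asymp\ \min\Big\{D,\ \frac{k}{\log(k/\epsilon)}\Big\},$$
with constants depending only on $K$ and $L$. The same holds if the supremum is restricted to solutions with $\mathcal V=0$.

The upper bound is Theorem 1 together with $\mathsf M_q\le D$. The lower bound is Theorem 2(b) with $a=\min\{\lfloor D/2\rfloor,\lfloor b_0k/\log(k/\epsilon)\rfloor\}$. Taking $a=1$ also locates a threshold. For large $k$, a loss of $e^{-Ck}$ guarantees $\mathsf M_q<1/3$, whereas a loss of $e^{-b_0k}$ does not.

The constructions come from the following result, which does not involve views.

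**Theorem 3 (Nearly Isometric Flattening).** For every $\kappa\in(0,1)$ there are $b_\kappa,C_\kappa>0$ with the following property. For every $n\ge1$ and every Borel probability measure $\mu$ on the unit ball of $\mathbb R^{n+1}$, there is a smooth $(1+\kappa)$-bi-Lipschitz diffeomorphism $\Phi$ of $\mathbb R^{n+1}$ such that
$$\mu\big\{x:\ |\Phi(x)_{n+1}|>C_\kappa e^{-b_\kappa n}\big\}\le C_\kappa e^{-b_\kappa n}.$$

The idea is as follows. Reflection in a mirror of slope one exchanges the height of a point with the height of the mirror. In high dimension, a random mirror can be very low and still have slope close to one over most points. Reflecting in ever lower mirrors therefore shrinks the last coordinate geometrically. Each reflection distorts distances by $O_\kappa(n^{-1/2})$. These distortions accumulate like a martingale, which allows order $n$ reflections.

## 4 A Remedy: Independence Across the Views

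Within-view independence does not detect the solutions in Theorem 2, because the hidden coordinates are independent of the retained ones. However, the hidden coordinates are present in both views. This suggests replacing $\mathcal W$ by
$$\mathcal W_\times=W_2^2\big(P_{\hat c^{(1)},\,(\hat z^{(2)},\hat c^{(2)})},\ P_{\hat c^{(1)}}\otimes P_{\hat z^{(2)},\hat c^{(2)}}\big),$$
which also vanishes at the true latent components.

**Proposition 1.** Under Assumption 1, $\mathsf M_q\le C(\mathcal L+\mathcal V+\mathcal W_\times)$ for $q=1,2$, where $C$ depends only on $K$ and $L$.

Making a private code uninformative about the other view is not a new idea; see Koukuntla et al. (2024). The proof is also elementary. Together with Corollary 1, it shows that the two placements of the independence constraint require exponentially different optimization accuracies.

## 5 Related Work: Identifiability and Stable Dimension Reduction

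Shared component identifiability at exact population optima is also studied by von Kügelgen et al. (2021), Daunhawer et al. (2023), Yao et al. (2024) and Vo et al. (2026). The last of these measures shared-to-private leakage empirically. Koukuntla et al. (2024) point out, qualitatively, that independent codes need not allocate the true factors correctly. Quantitative guarantees exist in other settings, including multiview CCA with distributional priors (Han et al., 2026) and nearly isometric or bi-Lipschitz decoders (Buchholz and Schölkopf, 2024; Nelson et al., 2026). We are not aware of an earlier determination of the missing variance for the shared-private criterion.

Kvalheim and Sontag (2025) show that a continuous autoencoder with too few latent dimensions has worst-case error bounded away from zero. Cohen et al. (2022) build Lipschitz encoder-decoder pairs by embedding a finite net. Applied to the ball of $\mathbb R^{n+1}$ with $n$ latent coordinates, their bound gives constant accuracy. Theorem 3 discards an exponentially small set and obtains exponential accuracy, with a map that is globally invertible and nearly isometric. Matoušková (2002) showed earlier that near-isometries in high dimension can be far from isometries.

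Our proofs borrow several ideas. Oscillations at separated scales go back to Nash (1954). Stopping a multiscale construction away from a good set is standard in bi-Lipschitz parametrization (David and Toro, 2012). Overwriting a feature of a host signal while saving its old value is the principle of lossless data embedding (Fridrich et al., 2002). Theorem 1 uses an inequality of Klartag and Ordentlich (2024).

## 6 Conclusion

We determined how much shared variance a nearly optimal solution of latent correlation maximization can miss. Neither exact invertibility nor exact within-view independence, imposed alone, removes the logarithm. Cross-view independence does.

The results are worst-case statements about orders of growth, and our constant $b_0$ is very small. The constructed maps have large higher derivatives, and we do not claim that gradient training finds them. We have not determined whether entropy regularization improves the law. Nor does Theorem 1 cover a small nonzero $\mathcal R$ in place of a small $\mathcal W$.

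---

# Supplementary Materials

## A Notation and Standard Tools

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or tensor, and $\nabla^l$ for the $l$th derivative. A map is $\Lambda$-bi-Lipschitz if it and its inverse are $\Lambda$-Lipschitz. Subscripts $\rm S$ and $\rm P$ select the shared and private outputs. The constant $C$ may change from line to line.

We use Gaussian concentration, Dudley's bound and net arguments as in Vershynin (2018), and the Gaussian Poincaré inequality. In the next three facts, $Y$ is a random vector in $\mathbb R^d$, $F$ is measurable, and $W\sim N(0,I_d)$ is independent of everything else. The first two follow from the maximum entropy property of Gaussians.

**(F1)** If $\mathbb E|Y-F(S)|^2\le\Delta$, then $I(Y;Y+\sqrt tW\mid S)\le\frac d2\log(1+\frac{\Delta}{dt})\le\frac{\Delta}{2t}$.

**(F2)** If $Y\sim N(0,I_d)$ and $\mathbb E|Y-F(S)|^2\le\Delta$, then $I(Y;S)\ge\frac d2\log\frac d\Delta$.

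**(F3)** (Klartag and Ordentlich, 2024, Corollary 1.4.) If the law of $Y$ has Poincaré constant at most $P$, then
$$I(Y;Y+\sqrt tW)\ge\frac{\mathbb E|Y-\mathbb EY|^2}{2P}\log\Big(1+\frac Pt\Big).$$
A $\Lambda$-Lipschitz image of a standard Gaussian has Poincaré constant at most $\Lambda^2$.

**Latent coordinates.** By Kirszbraun's theorem, $(g^{(q)})^{-1}$ has a $K$-Lipschitz extension $\bar g^{(q)}$ to $\mathbb R^{M_q}$. Put
$$h^{(q)}=f^{(q)}\circ g^{(q)},\qquad R^{(q)}=\bar g^{(q)}\circ r^{(q)},\qquad\Lambda=KL.$$
Both maps are $\Lambda$-Lipschitz. In Appendices B and E, constants depend only on $K$ and $L$, and $X\approx X'$ means $\mathbb E|X-X'|^2\le C\epsilon$. This relation is preserved by $\Lambda$-Lipschitz maps. If $\mathcal V\le\epsilon$, then
$$R^{(q)}\big(h^{(q)}(z,c^{(q)})\big)\approx(z,c^{(q)}). \tag{A.1}$$

## B Proof of Theorem 1

Assume $D_1=k$, and drop the superscript of view 1. Put $\gamma(z)=\mathbb E[\hat z\mid z]=\mathbb E[\hat z\mid z,c^{(2)}]$. Since $\hat z^{(2)}$ is a function of $(z,c^{(2)})$, we have $\mathbb E|\hat z-\gamma(z)|^2\le\mathcal L$.

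On an enlarged probability space, the bound on $\mathcal W$ gives independent $\tilde z\sim P_{\hat z}$ and $\tilde c\sim P_{\hat c}$ with $(\tilde z,\tilde c)\approx(\hat z,\hat c)$. Define
$$Y=R_{\rm S}(\tilde z,\tilde c),\qquad\psi(y)=\mathbb E\,R_{\rm S}(y,\tilde c),\qquad V=\mathbb E|Y-\psi(\tilde z)|^2 .$$
The map $\psi$ is $\Lambda$-Lipschitz. Also $Y\approx z$ and $\tilde z\approx\gamma(z)\approx\hat z^{(1)}\approx\hat z^{(2)}$. Therefore
$$\mathbb E|z-\psi(\hat z^{(q)})|^2\le2V+C\epsilon,\qquad q=1,2. \tag{B.1}$$
Conditionally on $\tilde z$, the law of $Y$ is a $\Lambda^2$-Lipschitz image of a standard Gaussian, with mean $\psi(\tilde z)$.

### B.1 The Logarithmic Bound

**Step 1: a noisy private code carries $O(k)$ nats about $z$.** Let $t=\epsilon/k\le1$. Take fresh independent $c',W'\sim N(0,I_k)$ and set
$$U=h_{\rm P}(z,c')+\sqrt t\,W'.$$
Then $(\gamma(z),U)\approx h(z,c')$, so (A.1) gives
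$$R(\gamma(z),U)\approx(z,c'). \tag{B.2}$$
Each coordinate of $h_{\rm P}(z,c')$ has variance at most $\Lambda^2$. By (F1), $I(z,c';U)\le\frac k2\log(1+\Lambda^2/t)$. By (B.2) and (F2), $I(c';U\mid z)=I(c';z,U)\ge\frac k2\log\frac1{Ct}$. The chain rule yields
$$I(z;U)\le\tfrac k2\log\big(C(t+\Lambda^2)\big)\le Ck.$$

**Step 2: missing variance costs information.** Let $Y_t=Y+\sqrt tW$ with a fresh $W\sim N(0,I_D)$. The pair $(Y,\tilde z)$ is conditionally independent of $U$ given $z$. Moreover, $R_{\rm S}(\tilde z,U)\approx z\approx Y$ by (B.2). Hence (F1) gives
$$I(Y;Y_t\mid\tilde z)\le I(Y;U\mid\tilde z)+I(Y;Y_t\mid\tilde z,U)\le I(z;U)+\frac{C\epsilon}{t}\le Ck.$$
Applying (F3) conditionally on $\tilde z$ gives
$$I(Y;Y_t\mid\tilde z)\ge\frac V{2\Lambda^4}\log(1+1/t).$$
Thus $V\le Ck/\log(1+k/\epsilon)$. Since $\epsilon\le k/\log(1+k/\epsilon)$, the first bound follows from (B.1).

### B.2 The Power Bound

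For $\epsilon\ge1$, the second bound follows from the first. Let $\epsilon<1$, $\delta=\epsilon^{1/4}$ and $B=\Lambda(\sqrt k+\sqrt{2\log(1/\epsilon)})$.

**Step 1: packing.** Call $(z,c)$ *accurate* if
$$|R(\gamma(z),h_{\rm P}(z,c))-(z,c)|\le\delta\quad\text{and}\quad|h_{\rm P}(z,c)-\mathbb E\hat c|\le B.$$
Call $z$ *regular* if the accurate values of $c$ have Gaussian measure at least $1/2$. By Markov's inequality and Gaussian concentration, $z$ is regular with probability at least $1-C\sqrt\epsilon$.

For regular $z$, the accurate values of $c$ have Lebesgue measure at least $(2\pi)^{k/2}/2\ge1$. Choose a maximal $4\delta$-separated subset of them. Their private codes are $2\delta/\Lambda$-separated. The open balls of radius $\delta/\Lambda$ around these codes are therefore disjoint, and their union $S_z$ has volume at least $(4\Lambda)^{-k}$. It lies in the ball of radius $B+1$ about $\mathbb E\hat c$.

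Fix $y$, and consider the regular $z$ with $|\gamma(z)-y|\le\delta/\Lambda$. For these, $|R_{\rm S}(y,u)-z|\le3\delta$ for all $u\in S_z$. Two such points more than $6\delta$ apart thus have disjoint sets $S_z$. Comparing volumes, all such points are covered by at most $J$ balls of radius $6\delta$, where $J$ does not depend on $y$ and
$$J\le\big[C(1+k^{-1}\log(1/\epsilon))\big]^{k/2}\le e^{Ck}\epsilon^{-1/18}.$$

**Step 2: few balls force small variance.** Condition on $\tilde z=y$. Let $p=p(y)$ be the conditional probability that $z$ is not regular, or $|\gamma(z)-y|>\delta/\Lambda$, or $|Y-z|>\delta$. Then $\mathbb Ep(\tilde z)\le C\sqrt\epsilon$. With probability at least $1-p$, the vector $Y$ lies in a union of at most $J$ balls of radius $7\delta$.

If $p>1/2$, the conditional total variance of $Y$ is at most $\Lambda^2\mathbb E|\tilde c-\mathbb E\tilde c|^2\le2\Lambda^4kp$.

If $p\le1/2$, let $z_*$ be the center of a ball of probability at least $1/(2J)$, and put $X=|Y-z_*|$. With probability at least $1-p$, the variable $X$ lies in a finite union $G$ of intervals of total length at most $14J\delta$. Let $F(x)$ be the length of $[0,x]\setminus G$. Then $|X-F(X)|\le14J\delta$.

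As a function of the underlying Gaussian, $F(X)$ is $\Lambda^2$-Lipschitz, and its gradient vanishes almost everywhere on $\{X\in G\}$. The Poincaré inequality gives $\operatorname{Var}X\le C(p+J^2\delta^2)$. The choice of $z_*$ gives $(\mathbb EX-7\delta)_+^2\le2J\operatorname{Var}X$. Hence $\mathbb EX^2\le CJ(p+J^2\delta^2)$, which bounds the conditional total variance of $Y$.

Averaging over $y$ gives $V\le C(k+J^3)\sqrt\epsilon\le e^{Ck}\epsilon^{1/3}$. Now apply (B.1). $\square$

## C Proof of Theorem 2

We use Theorem 3, which is proved independently in Appendix D. Constants in this section are absolute.

**Step 1: flattening a Gaussian.** Let $X\sim N(0,I_{n+1})$ with $n$ large. Apply Theorem 3 with $\kappa=1/20$ to the law of $X/(2\sqrt{n+1})$ conditioned on the unit ball, and rescale. We obtain a $1.05$-bi-Lipschitz diffeomorphism $\Phi$ with $|\Phi(X)_{n+1}|\le Ce^{-bn}$ outside an event of probability $Ce^{-bn}$, for some $b>0$.

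Comparison with one good point of norm at most $2\sqrt{n+1}$ gives $\mathbb E\,\Phi(X)_{n+1}^4\le Cn^2$. By Cauchy–Schwarz, after decreasing $b$,
$$\mathbb E\,\Phi(X)_{n+1}^2\le\delta^4,\qquad\delta=Ce^{-bn}.$$
Take $n=\lfloor k/a\rfloor-1$. Since $k/a\ge1/b_0$, a small enough $b_0$ ensures that $n$ is large, that $\delta\le1/20$, and that every bound $Ca\delta^2$ below is at most $\epsilon_a$.

**Step 2: the private codes.** In each view, choose $a$ disjoint groups of $n+1$ private coordinates. Write the $i$th group as $(v_i,c_i^*)\in\mathbb R^n\times\mathbb R$, and set
$$(\hat v_i,e_i)=\Phi(v_i,z_i),\qquad i=1,\dots,a.$$
The private code $\hat c$ is $c$ with each $v_i$ replaced by $\hat v_i$. It is independent of $z_{a+1},\dots,z_D$.

Below we construct $4$-Lipschitz maps $h$ and $R$ in latent coordinates. The required $4K$-Lipschitz maps are then $f=h\circ\bar g$ and $r=g\circ R$. We use the function
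$$\phi(t)=\frac{\sqrt2\,(\cos t-e^{-1/2})}{1-e^{-1}}.$$
It is even and $2.24$-Lipschitz, with mean zero and variance one under $N(0,1)$.

**Step 3: part (a).** Define $\hat z^\circ_i=\phi(z_{a+i})$ for $i\le a$, and $\hat z_i^\circ=z_i$ for $i>a$. This code is whitened, identical in the two views, and independent of $\hat c$. Thus $\mathcal L=\mathcal W=\mathcal R=0$.

The decoder copies the unchanged coordinates and estimates $(v_i,z_i)$ by $\Phi^{-1}(\hat v_i,0)$. Both maps are $4$-Lipschitz, and
$$\mathcal V\le2(1.05)^2K^2a\delta^4\le K^2\epsilon_a.$$

**Step 4: part (b).** We keep the residual $e_i$ and mask it with $c_i^*$. Put $\nu_i=e_i-\mathbb Ee_i+\delta c_i^*$, whose variance $\varsigma^2$ is at most $2\delta^2$. Define
$$\hat z_i=\frac{\phi(z_{a+i})+\nu_i}{\sqrt{1+\varsigma^2}}\quad(i\le a),\qquad\hat z_i=z_i\quad(i>a).$$
The $\nu_i$ are independent of one another and of $z_{a+1},\dots,z_D$, so $\hat z$ is whitened.

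The map $h$ is a composition of the blockwise $\Phi$, a translation, a shear by $\delta c^*$, a shear by $\phi$, and a diagonal scaling. It is therefore a smooth diffeomorphism with bi-Lipschitz constant at most $3.24\,(1.05)^3<4$. Taking $R=h^{-1}$ gives $\mathcal V=0$.

In each view, $\mathbb E|\hat z-\hat z^\circ|^2\le Ca\delta^2$. The triangle inequalities in $L^2$ and $W_2$ then give $\mathcal L+\mathcal W\le Ca\delta^2\le\epsilon_a$. By data processing and (F1),
$$I(z_{1:a};\hat z)=I(z_{1:a};\nu_{1:a})\le I(e_{1:a};\nu_{1:a})\le a\delta^2/2\le\epsilon_a.$$
Finally, (F2) gives $\mathsf M_q\ge a\exp(-\delta^2)\ge a/3$. $\square$

## D Proof of Theorem 3

In this section $C$ and $C_0$ are absolute constants. Points are written $x=(v,s)\in\mathbb R^n\times\mathbb R$.

### D.1 A Lemma on Curved Mirrors

For smooth $u:\mathbb R^n\to\mathbb R$, put $\rho=s-u(v)$ and $p=\nabla\rho=(-\nabla u,1)$. Define
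$$S_u(x)=\Sigma\Big(x-\frac{2\rho\,p}{|p|^2}\Big),\qquad\Sigma(v,s)=(v,-s).$$
Note that $S_0$ is the identity. The last coordinate is
$$S_u(x)_{n+1}=\frac{(1-|\nabla u|^2)\,s-2u}{1+|\nabla u|^2}. \tag{D.1}$$
The derivative of $p\mapsto p/|p|^2$ is $(I-2pp^\top/|p|^2)/|p|^2$. Therefore
$$\nabla S_u=O\Big(I+\frac{2\rho}{|p|^2}\operatorname{diag}(\nabla^2u,0)\Big),\qquad O=\Sigma\Big(I-\frac{2pp^\top}{|p|^2}\Big), \tag{D.2}$$
and $O$ is orthogonal.

**Lemma 1.** Let $\lambda>0$, and let $\beta>0$ be smaller than an absolute constant. Suppose that $A\subset\mathbb R^{n+1}$ is nonempty and that every $(v,s)\in A$ satisfies
$$|s|+|u(v)|\le\beta^2\lambda,\qquad\sup_{|v'-v|\le\lambda}\|\nabla^lu(v')\|\le C_0\lambda^{1-l}\quad(l=1,2,3).$$
Then there is a smooth diffeomorphism $T$ of $\mathbb R^{n+1}$ such that:

1. $T$ is $(1+C/\log(1/\beta))$-bi-Lipschitz;
2. $\nabla T(y)=I$ whenever $\operatorname{dist}(y,A)\ge2\beta\lambda$;
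3. if $x\in A$ and $|y-x|<\beta^2\lambda$, then $T(y)=S_u(y)$ and $\|\nabla T(y)-\nabla S_u(x)\|\le C|y-x|/\lambda$.

*Proof.* By scaling, take $\lambda=1$. Mollifying $\operatorname{dist}(\cdot,A)$ gives a smooth $1$-Lipschitz function $d$ within $\beta^2$ of it. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2\beta^2]$, equals $0$ on $[\beta,\infty)$, and satisfies $|t\vartheta'(t)|\le C/\log(1/\beta)$. Define
$$T(y)=S_{\tau u}(y)\big|_{\tau=\vartheta(d(y))}.$$
Property 2 is immediate. Property 3 follows from (D.2) and the derivative bounds.

Let $y=(v,s)$ be within $2\beta$ of $A$. Then $|s|+|u(v)|\le C(\beta^2+d(y))\le C\beta$. By (D.2), for fixed $\tau\in[0,1]$ the matrix $\nabla S_{\tau u}(y)$ is within $C\beta$ of an orthogonal matrix.

Direct differentiation gives $|\partial_\tau S_{\tau u}(y)|\le C(|s|+|u(v)|)$. This is at most $Cd(y)$ wherever $\vartheta'(d(y))\neq0$. The cutoff therefore contributes at most $C/\log(1/\beta)$ to $\nabla T$.

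It follows that $\|(\nabla T)^{\pm1}\|\le1+C/\log(1/\beta)$ everywhere. By Hadamard's theorem, a smooth self-map of Euclidean space with uniformly bounded inverse Jacobian is a diffeomorphism. Property 1 follows. $\square$

### D.2 Two Lemmas on Gaussian Fields and Matrix Products

A GOE matrix is a centered symmetric Gaussian $n\times n$ matrix with $\mathbb E\,\Gamma_{ij}\Gamma_{i'j'}=\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'}$.

**Lemma 2.** Let $\xi$ be the smooth centered Gaussian field on $\mathbb R^n$ with covariance $e^{-|v-v'|^2/2}$.

(a) The variables $\xi(0)$, $\nabla\xi(0)$ and $\nabla^2\xi(0)+\xi(0)I$ are independent. Their laws are $N(0,1)$, $N(0,I_n)$ and GOE, respectively.

(b) With probability at least $1-e^{-n}$, we have $\sup_{|v|\le1}\|\nabla^l\xi(v)\|\le C_0\sqrt n$ for $l=1,2,3$.

*Proof.* Part (a) follows by differentiating the covariance. In particular, $\mathbb E\,\xi\,\partial_{ij}\xi=-\delta_{ij}$ and
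$$\mathbb E\,\partial_{ij}\xi\,\partial_{i'j'}\xi=\delta_{ij}\delta_{i'j'}+\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'},$$
while derivatives of opposite parity at the same point are uncorrelated.

For (b), the spectral measure of $\xi$ is the law of $\omega\sim N(0,I_n)$. So for $|e_i|\le1$ and $l\le4$, the variable $\nabla^l\xi(v)[e_1,\dots,e_l]$ has variance $\mathbb E\prod_i\langle\omega,e_i\rangle^2\le105$. For $l\le3$, view it as a process indexed by a product of at most four unit balls of $\mathbb R^n$. Its canonical metric is at most $C$ times the Euclidean metric. Dudley's bound gives an expected supremum of at most $C\sqrt n$, and Gaussian concentration gives the claim. $\square$

Call a matrix sequence $J_1,\dots,J_m$ *$\delta$-tame* if every partial product $P_j=J_j\cdots J_1$ satisfies $\|P_j^{\pm1}\|\le1+\delta$. Set $P_0=I$.

**Lemma 3.** Let $m\le n$, and let $\delta>0$ be smaller than an absolute constant.

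(a) If $(J_j)$ is $\delta$-tame and $\sum_j\|\Delta_j\|\le\delta$, then $(J_j+\Delta_j)$ is $C\delta$-tame.

(b) Fix orthogonal matrices $O_j$ and numbers $t_j$ with $\sum_jt_j^2\le\delta^2$. Let $X_j=\operatorname{diag}(\Gamma_j,0)/\sqrt n$, where the $\Gamma_j$ are independent GOE matrices. With probability at least $1-Cne^{-n}$, the sequence $O_j(I+t_jX_j)$ is $C\delta$-tame.

*Proof.* For (a), write $J_j+\Delta_j=P_j(I+P_j^{-1}\Delta_jP_{j-1})P_{j-1}^{-1}$. The product telescopes, and $\sum_j\|P_j^{-1}\Delta_jP_{j-1}\|\le2\delta$.

For (b), the factors are almost surely invertible. Fix a unit vector $e$, and put
$$e_j=\frac{P_je}{|P_je|},\qquad Z_j=\sum_{i\le j}t_i\langle e_{i-1},X_ie_{i-1}\rangle.$$
Conditionally on the past, the $i$th increment is a centered Gaussian with variance at most $2t_i^2/n$. Hence $\mathbb P(|Z_j|>6\delta)\le2e^{-9n}$.

With probability at least $1-2me^{-n}$, we have $\max_i\|X_i\|\le C$. On this event,
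$$\log|P_je|=\tfrac12\sum_{i\le j}\log\big(1+2t_i\langle e_{i-1},X_ie_{i-1}\rangle+t_i^2|X_ie_{i-1}|^2\big)=Z_j+O(\delta^2).$$
Take a union bound over $j$ and over a $1/4$-net of the unit sphere with at most $9^{n+1}$ points. Since $\|P_j^\top P_j-I\|$ is at most twice the maximum of $\big||P_je|^2-1\big|$ over the net, it is at most $C\delta$. $\square$

### D.3 Proof of Theorem 3

Fix a small $\beta$, depending only on $\kappa$, and set
$$\theta=\beta^2,\qquad\eta=\beta^4/7,\qquad m=\lfloor\eta^2n/2\rfloor,\qquad\lambda_j=\theta^j.$$
We may assume that $n$ is large in terms of $\kappa$. Otherwise the identity map works after enlarging $C_\kappa$.

For $|x|\le1$ and a uniformly random unit vector $e$, we have $\mathbb P(|\langle x,e\rangle|>\eta)\le2e^{-\eta^2n/2}$. After a rotation, we may therefore assume
$$\mu\{|s|>\eta\}\le2e^{-\eta^2n/2}. \tag{D.3}$$

Let $\xi_1,\dots,\xi_m$ be independent copies of the field in Lemma 2. Define the mirrors
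$$u_j(v)=\lambda_j\,\xi_j(v/\lambda_j)/\sqrt n.$$
The *orbit* of a point $x_0$ is the sequence $x_j=(v_j,s_j)=S_{u_j}(x_{j-1})$.

**Step 1: a fixed point is flattened.** Fix $x_0$ with $|s_0|\le\eta$. The point $v_{j-1}$ depends only on $\xi_1,\dots,\xi_{j-1}$. By stationarity, the shifted fields $\xi_j(v_{j-1}/\lambda_j+\cdot)$ are again independent copies of $\xi$. By Lemma 2(a), at the point $v_{j-1}$ we have
$$u_j=\frac{\lambda_j\zeta_j}{\sqrt n},\qquad\nabla u_j=\frac{w_j}{\sqrt n},\qquad\nabla^2u_j=\frac{\Gamma_j-\zeta_jI}{\lambda_j\sqrt n}.$$
Here all the $\zeta_j\sim N(0,1)$, $w_j\sim N(0,I_n)$ and GOE matrices $\Gamma_j$ are independent. The orbit is a function of the $\zeta_j$ and $w_j$ only.

Consider the following events.

- **(E1)** For all $j$ and $l=1,2,3$, we have $\|\nabla^lu_j\|\le C_0\lambda_j^{1-l}$ within distance $\lambda_j$ of $v_{j-1}$.
- **(E2)** For all $j$, we have $\big||w_j|^2/n-1\big|\le\theta/2$.
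- **(E3)** $\sum_j\zeta_j^2\le\eta^2n$.

By Lemma 2(b), chi-square tail bounds and $m\le\eta^2n/2$, all three hold with probability at least $1-C_\kappa e^{-b_\kappa n}$.

Put $\sigma_j=|s_j|/\lambda_j$. Under (E2), equation (D.1) gives
$$\sigma_j\le\tfrac12\sigma_{j-1}+2|\zeta_j|/\sqrt n.$$
With (E3) and $\sigma_0\le\eta$, Young's convolution inequality gives $(\sum_{j=0}^m\sigma_j^2)^{1/2}\le6\eta$. Define
$$\alpha_j=\frac{|s_{j-1}|+|u_j(v_{j-1})|}{\lambda_j}=\frac{\sigma_{j-1}}\theta+\frac{|\zeta_j|}{\sqrt n}.$$
We obtain
$$\Big(\sum_j\alpha_j^2\Big)^{1/2}\le\frac{7\eta}\theta=\beta^2,\qquad|s_m|\le\theta^m. \tag{D.4}$$

**Step 2: the Jacobians along its orbit are tame.** Condition on values of the $\zeta_j$ and $w_j$ that satisfy (E2) and (E3). By (D.2),
$$\nabla S_{u_j}(x_{j-1})=O_j\Big(I+\frac{t_j}{\sqrt n}\operatorname{diag}(\Gamma_j-\zeta_jI,0)\Big),\qquad|t_j|\le2\alpha_j.$$
The $O_j$ and $t_j$ are now fixed, while the $\Gamma_j$ remain independent GOE matrices. The terms containing $\zeta_j$ have total norm at most $2\beta^2\eta$, by Cauchy–Schwarz. Lemma 3(b), followed by Lemma 3(a), shows that the following event has conditional probability at least $1-Cne^{-n}$.

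- **(E4)** The sequence $\nabla S_{u_j}(x_{j-1})$, $j=1,\dots,m$, is $C\beta^2$-tame.

**Step 3: one choice of mirrors serves most points.** Let $A$ be the set of $x_0$ with $|s_0|\le\eta$ for which (E1)–(E4) hold. These conditions are jointly measurable in $x_0$ and the fields. By (D.3) and Fubini's theorem, some realization of the fields has
$$\mu(A)\ge1-C_\kappa e^{-b_\kappa n}>0.$$
Fix this realization, and let $A_j=\{x_j:x_0\in A\}$.

By (E1) and (D.4), Lemma 1 applies to $u_j$, $\lambda_j$ and $A_{j-1}$. Call the resulting diffeomorphism $T_j$, and put
$$\Phi=T_m\circ\dots\circ T_1.$$
On $A$, this composition follows the orbits. Hence $|\Phi(x)_{n+1}|\le\theta^m\le C_\kappa e^{-b_\kappa n}$ for all $x\in A$.

**Step 4: the distortion is small everywhere.** Take any $y_0\in\mathbb R^{n+1}$, and put $y_i=T_i(y_{i-1})$. Let $j$ be the last index with
$$\operatorname{dist}(y_{j-1},A_{j-1})<2\beta\lambda_j.$$
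If there is no such index, then $\nabla\Phi(y_0)=I$. Otherwise $\nabla T_i(y_{i-1})=I$ for all $i>j$.

Choose $x_0\in A$ with $|y_{j-1}-x_{j-1}|<2\beta\lambda_j$. Each $T_i^{-1}$ is $2$-Lipschitz. So for $i<j$,
$$|y_{i-1}-x_{i-1}|\le2\beta(2\theta)^{j-i}\lambda_i<\beta^2\lambda_i.$$
Property 3 of Lemma 1 now gives
$$\sum_{i<j}\big\|\nabla T_i(y_{i-1})-\nabla S_{u_i}(x_{i-1})\big\|\le C\beta\sum_{i<j}(2\theta)^{j-i}\le C\beta^3.$$
By (E4) and Lemma 3(a), the first $j-1$ factors of $\nabla\Phi(y_0)$ form a $C\beta^2$-tame sequence. The $j$th factor is controlled by property 1 of Lemma 1. Therefore
$$\|\nabla\Phi(y_0)^{\pm1}\|\le(1+C\beta^2)\Big(1+\frac C{\log(1/\beta)}\Big)\le1+\kappa$$
once $\beta$ is small enough. Since $\Phi$ is a diffeomorphism of $\mathbb R^{n+1}$, it is $(1+\kappa)$-bi-Lipschitz. $\square$

## E Proof of Proposition 1

Let $\epsilon=\mathcal L+\mathcal V+\mathcal W_\times$. There is a coupling
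$$(\tilde c^{(1)},\tilde z,\tilde c^{(2)})\approx(\hat c^{(1)},\hat z^{(2)},\hat c^{(2)})$$
in which $\tilde c^{(1)}$ is independent of $(\tilde z,\tilde c^{(2)})$. Put $Y_q=R^{(q)}_{\rm S}(\tilde z,\tilde c^{(q)})$. Since $\hat z^{(1)}\approx\hat z^{(2)}$, equation (A.1) gives $Y_1\approx z\approx Y_2$.

The map $\psi(y)=\mathbb E\,R^{(1)}_{\rm S}(y,\tilde c^{(1)})$ is $\Lambda$-Lipschitz, and $\mathbb E[Y_1\mid\tilde z,\tilde c^{(2)}]=\psi(\tilde z)$. As $Y_2$ is a function of $(\tilde z,\tilde c^{(2)})$,
$$\mathbb E|Y_1-\psi(\tilde z)|^2\le\mathbb E|Y_1-Y_2|^2\le C\epsilon.$$
Hence $z\approx\psi(\tilde z)\approx\psi(\hat z^{(q)})$ for $q=1,2$. $\square$
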